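\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eproof}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Polynomial-time coding in the fork network\\
for one-pass log-space Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romashchenko characterized the message lengths $r_1,\ldots,r_k$ that are
admissible for individual $n$-bit strings in the fork network, with
$O(\log n)$ bits of advice and no time bound, and asked for resource-bounded
versions. We prove one for the complexity defined by log-space machines that
read their program once. For fixed $k$ and $\eps>0$, if the Slepian--Wolf
inequalities hold for this complexity, then the lengths
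$(1+\eps)r_j+O(\log n)$ are achieved by deterministic polynomial-time encoders
\emph{and decoder}, still with $O(\log n)$ bits of advice. With public
randomness, the result extends to every source whose marginals the receiver
can approximate. In this oracle setting $O(\eps^{-1}\log(1/\eps)\log n)$ bits
of advice suffice. For some $c>0$ and all $n^{-c}\le\eps\le c$, decoders with at
most $2^{n^c}$ queries need $\Omega(\eps^{-1}\log n)$ bits.
\end{abstract}

\section{Introduction: the cost of Slepian--Wolf decoding}

In the fork network, $k$ senders hold correlated strings
$a_1,\ldots,a_k\in\{0,1\}^n$. Each sends one message to a common receiver, who
must recover the whole tuple. For memoryless random sources the admissible
rates were found by Slepian and Wolf \cite{SW,Wolf}. For individual strings
the answer was given by Romashchenko, who built on a theorem of Muchnik
\cite{Mu}.

\smallskip
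\emph{Notation:} For $W\subseteq\{1,\ldots,k\}$ we write $a_W=(a_j)_{j\in W}$,
$a_{\neg W}=(a_j)_{j\notin W}$, and $r(W)=\sum_{j\in W}r_j$. Kolmogorov
complexity is denoted by $K$. Logarithms are binary, and $k$ is a constant.

\begin{theorem}[\cite{Ro}]\label{t-ro}
Consider the property that there are strings $a'_1,\ldots,a'_k$ with
$$
|a'_j|\le r_j,\quad K(a'_j|a_j)=O(\log n),\quad
K(a_1,\ldots,a_k|a'_1,\ldots,a'_k)=O(\log n). \eqno(*)
$$
Up to additive terms $O(\log n)$, it holds if and only if
$r(W)\ge K(a_W|a_{\neg W})$ for all nonempty $W$.
\end{theorem}

In other words, all parties get a short \emph{advice} string, which may depend
on the whole tuple, and then work separately. Their running time is not
restricted. The paper \cite{Ro} ends by asking whether the theorem has
resource-bounded versions. It also doubts that optimal lengths can be combined
with polynomial time for both encoding and decoding.

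Zimand \cite{Zi}, and then Bauwens and Zimand \cite{BZ}, obtained
probabilistic polynomial-time encoders with polylogarithmic overhead and no
advice. Polynomial space is treated in \cite{MRS,BZ}, and Arthur--Merlin
decoding for one sender in \cite{MRS}. None of these schemes has a
polynomial-time decoder.

Fast decoders are known for special correlations. Guruswami, Nakkiran and Sudan
\cite{GNS} give linear codes with redundancy $\eps n$ for a known stationary
hidden Markov source, if $n$ is large compared with its mixing time. There are
efficient randomized sketches of length $O(d\log(n/d))$ for $d$ edits
\cite{Ha}, and sketches with additive redundancy $O(d)$ for sets that differ in
$d$ elements \cite{LXYZ}. These schemes need no advice. Trevisan, Vadhan and
Zuckerman \cite{TVZ} compress all sources sampled in logarithmic space, but
their encoder must know the source. In the fork network the relevant source
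depends on strings that the encoder does not see.

We show that, at the price of a factor $1+\eps$ in the lengths, polynomial-time
decoding is possible for \emph{every} correlation that a one-pass log-space
machine can describe. The result covers individual strings and the entire
Slepian--Wolf region. It assumes no stationarity or mixing, and it is
meaningful when $r_j$ is much smaller than $n$.

\section{Fork networks with bounded resources}

\begin{definition}
A \emph{one-pass machine} $M$ has $O(\log n)$ bits of work memory and
unrestricted read access to the condition $(1^n,W,a_{\neg W})$. It reads its
program once, from left to right, with no end marker. It prints one string for
each $j\in W$, on separate write-only tapes and in any interleaving. We denote
by $K_M(a_W|a_{\neg W})$ the least number of program bits read in a halting run
that prints $a_W$.
\end{definition}

For instance, $M$ may be universal for the one-pass machines with $100\log n$
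bits of memory. We also use a probabilistic form of this notion.

\begin{definition}
A \emph{finite-state source} is a Markov chain with an initial and a final
state, given by a table of rational transition probabilities. A transition may
print a bit on one of several tapes. The distribution of the source is that of
the output, conditioned on reaching the final state with exactly $n$ bits on
each tape.
\end{definition}

The number of states will be polynomial in $n$.

\begin{theorem}[main result]\label{t-main}
Fix $k$, a one-pass machine $M$, and $\eps>0$. There are a constant $C$ and
deterministic algorithms $\Enc_1,\ldots,\Enc_k,\Dec$, running in time
polynomial in $n$, with the following property. Let $n\ge2$,
$a_1,\ldots,a_k\in\{0,1\}^n$ and $r_1,\ldots,r_k\ge0$, and suppose that
$$
r(W)\ge K_M(a_W|a_{\neg W})\quad\mbox{for all nonempty }W .
$$
Then there is a string $\alpha$ of at most $C\log n$ bits such that the
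messages $a'_j=\Enc_j(a_j,\alpha)$ satisfy
$$
|a'_j|\le(1+\eps)r_j+C\log n,\qquad
\Dec(a'_1,\ldots,a'_k,\alpha)=(a_1,\ldots,a_k).
$$
For fixed $n$ and $\alpha$ the encoders are linear over $\mathbb F_2$.

More generally, replace $M$ by a polynomial-time algorithm that builds a
finite-state source $\mu_W$ from $(1^n,W,a_{\neg W})$. The same conclusion
holds under the assumption
$$
r(W)\ge\log\frac1{\mu_W(a_W)}\quad\mbox{for all nonempty }W. \eqno(**)
$$
\end{theorem}

The degree of the polynomial depends on $\eps$. The sources $\mu_W$ need not be
conditional distributions of one joint distribution.

\begin{example}
Let $a_1,a_2$ be at edit distance at most $d$, where $1\le d\le n$. A program
can list the edits and the gaps between them in $\Delta=d\log(n/d)+O(d+\log n)$
bits. So Theorem~\ref{t-main} applies to all $r_1,r_2\ge\Delta$ with
$r_1+r_2\ge n+\Delta$. A program may equally well copy blocks from anywhere in
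the condition, or use any log-space function of the condition as a guess for
the next bit.
\end{example}

\noindent\textbf{Remark 1:} For random tuples the lengths are optimal up to the
factor $1+\eps$ and a logarithmic term, even among schemes with unlimited time.
Draw the tuple from a finite-state source $\mu$ constructible in time
$\mathrm{poly}(n)$, and put $\mu_W=\mu(\cdot|a_{\neg W})$. This is again a
finite-state source (see the end of Section~3). By Kraft's inequality, with
probability at least $1-1/n$ we have
$K(a_W|a_{\neg W})\ge\log(1/\mu_W(a_W))-O(\log n)$ for all $W$. Then every
tuple of lengths that satisfies $(*)$ satisfies $(**)$ after adding $O(\log n)$
to each $r_j$.

\smallskip
\noindent\textbf{Remark 2:} The one-pass restriction cannot be dropped if there
is a pseudorandom generator $\{0,1\}^{n/3}\to\{0,1\}^n$ computable in
logarithmic space. Indeed, take $k=1$ and $\eps=1/2$. By trying all $\alpha$,
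we could test in polynomial time whether a string is decoded from a message of
$n/2+O(\log n)$ bits. All outputs of the generator would pass this test, and
almost no random strings would.

\smallskip
With public randomness we can go beyond finite-state sources. A
\emph{marginal oracle} for a distribution $\mu$ is a function that takes a set
$S$ of bit positions and $y\in\{0,1\}^S$, and returns $\mu\{z:z_S=y\}$ within a
factor $1\pm1/n$. Its answers are rationals of $\mathrm{poly}(n)$ bits.

\begin{theorem}\label{t-oracle}
Fix $k$, and let $1/n\le\eps\le1/2$. There are linear encoders and a decoder,
sharing $\mathrm{poly}(n)$ random bits, with the following property. Let the
$\mu_W$ be arbitrary distributions, and let the tuple and the numbers $r_j\ge0$
satisfy $(**)$. Suppose that the receiver can use a marginal oracle for $\mu_W$
once it has recovered $a_{\neg W}$. Then with probability at least $1-2^{-n}$
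there is advice of $O(\eps^{-1}\log(1/\eps)\log n)$ bits for which the tuple is
recovered and
$$|a'_j|\le(1+\eps)r_j+O(\eps^{-1}\log n).$$
The running time is $n^{O(\eps^{-5})}$, and the decoder makes $O(n)$ queries.
\end{theorem}

So approximate counting yields decoding. For example, by \cite{JSV} the theorem
applies to the uniform distribution on the perfect matchings of a bipartite
graph known only to the receiver.

For slow decoders, advice can be replaced by randomness \cite{Zi,BZ}. For fast
decoders that use an oracle this is false, even with one sender.

\begin{theorem}\label{t-lower}
There is $c>0$ such that the following holds for all large $n$, for
$n^{-c}\le\eps\le c$ and $r=\lfloor\sqrt n\rfloor$. Consider an encoder and a
decoder with public randomness and unlimited computing power. Only the decoder
has an oracle, and it makes at most $2^{n^c}$ queries. Suppose that for every
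distribution $\mu$ on $\{0,1\}^n$, every marginal oracle for $\mu$, and every
$x$ with $\mu(x)\ge2^{-r}$, with probability at least $1/2$ there is advice
$\alpha\in\{0,1\}^A$ for which the message has at most $(1+\eps)r$ bits and $x$
is recovered. Then $A\ge c\,\eps^{-1}\log n$.
\end{theorem}

In this range the additive term of Theorem~\ref{t-oracle} is $o(\eps r)$, so
its advice is optimal up to the factor $\log(1/\eps)$. In particular, with
$O(\log n)$ bits of advice, the length $r+o(r)$ is impossible in the oracle
setting.

\section{Proof of Theorem~\ref{t-main}}

We call $\log(1/p)$ the \emph{surprise} of an outcome that was given
probability $p$. We assume that $n$ is large and that $1/\eps$ is an integer
not less than $32$. It is enough to obtain the factor $1+O(\eps)$.

Lemma~\ref{l-split} reduces the network to a single sender.
Lemma~\ref{l-stages} transmits vectors whose symbols the receiver can forecast
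one by one, before seeing any of them. Lemma~\ref{l-tree} turns the output of a
finite-state source into $O(\log n)$ such vectors.

\subsection{Reduction to one sender}

The proof in \cite{Ro} uses symmetry of information, which we do not have for
$K_M$. Instead we cut the strings into blocks, as in the rate splitting of
Rimoldi and Urbanke \cite{RU}. A topological argument for rate splitting
appears in \cite{GRUW}. The version below needs no relation between the
different $\mu_W$.

\begin{lemma}\label{l-split}
Assume $(**)$ for arbitrary distributions $\mu_W$ and numbers $r_j\ge0$. The
tuple can be revealed in at most $2k^2$ moves. In a move, the revealed prefix
of one $a_j$ is extended by a block (possibly empty) and then by at most one
more bit. To each nonempty block one can assign a set $W\ni j$ such that
$a_{\neg W}$ is already revealed, and already revealed prefixes of the $a_i$,
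$i\in W$. Let the surprise of the block be taken under $\mu_W$ conditioned on
these prefixes. Then for each $j$ the surprises of the blocks of $a_j$ sum to
at most $r_j$.
\end{lemma}

\noindent\textbf{Proof:} For $p\in\{0,\ldots,n\}^k$, let $f_W(p)$ be the
surprise under $\mu_W$ of the event that, for each $i\in W$, the $i$th string
begins with the first $p_i$ bits of $a_i$. Extend $f_W$ to $[0,n]^k$
multilinearly on each unit cube. It is continuous and nondecreasing, and it
depends only on the coordinates in $W$. Also $f_W(0)=0$ and
$f_W(n,\ldots,n)\le r(W)$.

Choose delays $\tau\in[0,k]^k$. Let $p_j(u)$ grow linearly from $0$ to $n$
during the time interval $[\tau_j,\tau_j+1]$, and be constant before and after
it. Sort the $2k$ numbers $\tau_j,\tau_j+1$ as $u_1\le\cdots\le u_{2k}$. For
$i=1,\ldots,2k-1$, and within each $i$ for $j=1,\ldots,k$, move the coordinate
$j$ from $p_j(u_i)$ to $p_j(u_{i+1})$.

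A set $W\ni j$ is \emph{available} for this move if $\tau_l+1\le u_i$ for all
$l\notin W$. The full set is always available. The \emph{price} of the move is
the least increment of $f_W$ over the available $W$. Let $c_j(\tau)$ be the
total price of the moves of $j$.

Each price is continuous in $\tau$. Near a point where $u_i<u_{i+1}$, the
available sets do not change. As we approach a point where $u_i=u_{i+1}$, the
price tends to zero, since it is at most the increment for the full set.

Suppose that $W$ is nonempty and $\tau_j\ge\tau_l+1$ for all $j\in W$,
$l\notin W$. Then $W$ is available for every nontrivial move of its members.
The increments of $f_W$ telescope, so
\begin{equation}\label{e-gap}
\sum_{j\in W}c_j(\tau)\le r(W).
\end{equation}

Map $\tau$ to the point with coordinates $\tau_j+c_j(\tau)-r_j$, truncated to
$[0,k]$. By Brouwer's theorem this map has a fixed point. There $c_j>r_j$
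implies $\tau_j=k$, and $c_j<r_j$ implies $\tau_j=0$. Suppose that $c_j>r_j$
for some $j$. The sorted list of $0,\tau_1,\ldots,\tau_k$ then has a gap of
length at least $1$. Let $W$ be the set of senders above this gap. All its
members $i$ have $\tau_i>0$ and hence $c_i\ge r_i$. Since $j\in W$, this
contradicts (\ref{e-gap}). So $c_j\le r_j$ for all $j$.

It remains to round. At a point $p$ we keep the prefixes of lengths
$\lceil p_i\rceil$ revealed. When the coordinate $j$ moves from $s$ to $s'$,
the block consists of the positions $\lceil s\rceil+1,\ldots,\lfloor s'\rfloor$.
After it we reveal the position $\lceil s'\rceil$ if necessary.

Suppose that the block is nonempty, and let $W$ attain the price. By
monotonicity, the increment of $f_W$ from $\lceil s\rceil$ to
$\lfloor s'\rfloor$ is at most the price. This increment is an average over the
roundings of the other coordinates. For some rounding it is therefore at most
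the price, and there it is the conditional surprise of the block.
\eproof

\subsection{Transmission of symbols with forecasts}

A \emph{forecast} is a table of nonnegative rationals, indexed by the possible
values of a symbol, with sum at most $1$. The construction below is a
concatenation of short hashes with outer erasure codes. Its seeds are recycled
along an expander walk, as in \cite{AKS}.

\begin{lemma}\label{l-stages}
Let $\lambda\ge\max\{B,\log n\}$ be an integer. A sender holds vectors
$v^1,\ldots,v^t$, where $1\le t\le n$, each of at most $n$ symbols from
$\{0,1\}^B$. Suppose that, knowing $v^1,\ldots,v^{s-1}$, the receiver can
compute a forecast for each symbol of $v^s$. Suppose that each true symbol has
surprise at most $\lambda$, and let $S$ be the total surprise.

Then for at least a quarter of the seeds of a certain length
$O(\lambda/\eps^5)$, there is advice of $O(\lambda+t\log(1/\eps))$ bits with
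which all the vectors are recovered from a linear message of
$(1+O(\eps))S+O(t)$ bits. Both parties are deterministic given the seed and the
advice. Besides computing the forecasts, they perform $2^{O(\lambda/\eps^5)}$
arithmetic operations.
\end{lemma}

\noindent\textbf{Proof:} Put $T=\lambda/\eps^4$. A seed consists of five
elements of the field of size $2^{2T/\eps}$. Two of them, $\beta$ and $\gamma$,
define a hash: the $\ell$-bit hash of a string $y$ of at most $nB$ bits is the
first $\ell$ bits of $\gamma\sum_iy_i\beta^i$. For $\ell\le T/\eps+3$, two
distinct strings of equal length collide with probability at most $2^{1-\ell}$.
The other three elements define a polynomial of degree at most two. Its values,
read as binary fractions, give 3-wise independent numbers $\xi_i\in[0,1)$, one
for each symbol.

We first treat one vector, for which both parties know an integer bound
$R\le3n\lambda$ on the surprise. Note that for any set of symbols and any $q$,
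there are at most $2^q$ assignments of surprise at most $q$. They can be listed
by extending the partial assignments one symbol at a time.

\smallskip
\emph{Case 1: $R\le T/\eps$.} Send a hash of $R+3$ bits, and let the receiver
search the list. It fails for at most a quarter of the seeds.

\smallskip
\emph{Case 2: $R>T/\eps$.} Put $m=\lceil R/T\rceil$ and $\ell=(1+4\eps)T$. In
round $u=0,1,\ldots$, the symbol $i$ belongs to the \emph{bucket}
$\lfloor m2^u\xi_i\rfloor$. Thus each bucket splits in two in the next round.
The hash of a bucket is the $\ell$-bit hash of the vector with all other
symbols set to zero. A bucket is \emph{overloaded} if the surprises of its
symbols sum to more than $(1+3\eps)T$. Let
$$e_u=\lfloor\eps(2/3)^uR/T\rfloor ,$$
and stop at the first round $U$ with $e_U=0$. Since $2^U\le2R^2$, there are at
most $2^{14\lambda}$ buckets in all rounds together.

The message contains the hashes of all buckets of round $0$. For each $u<U$, it
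also contains $2e_u$ Reed--Solomon parity checks, over $\mathbb F_{2^\ell}$, of
the sequence of hashes of round $u+1$. These checks correct any $2e_u$
erasures. The total length is at most $(m+6\eps R/T)\ell=(1+O(\eps))R$.

In each round the receiver searches, for each unresolved bucket, the
assignments of surprise at most $(1+3\eps)T$ for one with the right hash. The
probability that a wrong assignment matches the true hash of some bucket is at
most $2^{14\lambda+1-\eps T}\le1/4$. Otherwise exactly the overloaded buckets
remain unresolved. If there are at most $e_u$ of them in round $u$, then the
receiver can compute all but $2e_u$ hashes of round $u+1$, and the parity
checks give the rest. If this bound holds for all $u\le U$, the vector is
recovered.

To check the bound, fix a symbol $i$ and the value $\xi_i$. The total surprise
of the other symbols in its bucket of round $u$ has mean at most
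$(1+\eps)T2^{-u}$; the factor $1+\eps$ covers the finite precision of the
$\xi$'s. By pairwise independence, its variance is at most $2\lambda T2^{-u}$.
Since $\lambda\le\eps T$, Chebyshev's inequality shows that this bucket is
overloaded with probability at most
$$\frac{2\lambda T2^{-u}}{(\eps T)^2}=2\eps^22^{-u}.$$
Weighting each symbol by its surprise, we see that the expected number of
overloaded buckets is at most $2\eps^22^{-u}R/T$. So this number exceeds $e_u$
with probability at most $2\eps(3/4)^u$. These probabilities sum to at most
$8\eps\le1/4$.

\smallskip
In both cases at least half of the seeds are good. Now we consider all $t$
vectors. Put $d=1+\lfloor\eps S/t\rfloor$, and let $R_s$ be the least positive
multiple of $d$ that bounds the surprise of $v^s$. Then $R_s\le3n\lambda$ and
$\sum R_s\le(1+\eps)S+t$. The integers $R_s/d$ sum to at most $t/\eps+t$.
Hence $t$, $d$ and all the $R_s$ can be described in
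$O(\lambda+t\log(1/\eps))$ bits.

Finally, take a constant-degree graph on the seeds in which any two sets of
density at least $1/4$ are joined by an edge. A fixed power of the
Gabber--Galil expander \cite{GG} has this property. The neighborhood of a set
of density at least $1/4$ has density at least $3/4$. So it meets the good
seeds for any one vector in a set of density at least $1/4$. By backward
induction, at least a quarter of the seeds start a walk whose $s$th vertex is
good for $v^s$, for every $s$. We add the $O(t)$ bits that describe its steps
to the advice.
\eproof

\subsection{One sender and a finite-state source}

A \emph{layered source of width $w$} is a random sequence
$z_0,y_1,z_1,\ldots,y_m,z_m$, given by rational transition tables. The $y_i$
are the output bits, and each state $z_i$ has at most $w$ values. The pair
$(y_{i+1},z_{i+1})$ depends on the past only through $z_i$.

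We use recursive halving with erasure-coded hashes, which goes back to Irmak,
Mihaylov and Suel \cite{IMS}. In its plain form this method pays a full hash
for each unresolved interval on each level, and so it loses a logarithmic
factor. Haeupler \cite{Ha} reduced the loss to a constant factor for edit
errors. We will forecast the hashes so that each bit of surprise is paid for
only once.

\begin{lemma}\label{l-tree}
Let the receiver know a layered source $\mu$ of width $w$ and length $m\le n$.
Let the sender know only $x$, $n$ and $w$, where $\mu(x)\ge2^{-r}$. With
$O(\eps^{-6}\log nw)$ bits of advice, $x$ can be recovered from a linear
message of $(1+O(\eps))r+O(\eps^{-1}\log nw)$ bits. Both parties are
deterministic. Their time is $(nw)^{O(\eps^{-6})}$ times a polynomial in the
size of the tables.
\end{lemma}

\noindent\textbf{Proof:} Let $I=(s,s']$ be an interval of positions and
$y\in\{0,1\}^I$. Denote by $P_z(y)$ the probability that $y$ is printed on $I$
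when $z_s=z$. Put
$$
\psi_I(y)=\sum_zP_z(y),\qquad c(I)=\log\frac1{\max_zP_z(x_I)}.
$$
Then $\sum_y\psi_I(y)\le w$ and $\psi_I(x_I)\ge2^{-c(I)}$, also for empty $I$.
By the Markov property, pairwise disjoint subintervals $I_1,I_2,\ldots$ of $I$
satisfy
\begin{equation}\label{e-super}
\sum_ic(I_i)\le c(I)\le r .
\end{equation}

Let $L=\lceil\eps^{-1}\log nw\rceil$. Call $y$ a \emph{candidate} for $I$ if
$\max_zP_z(y)\ge2^{-L}$. There are at most $w2^L$ candidates, and they can be
listed by extending prefixes. Call $I$ \emph{light} if $c(I)\le L$, that is, if
$x_I$ is a candidate. Otherwise call it \emph{heavy}.

\smallskip
\emph{The hashes.} Halve $(0,m]$ repeatedly, down to single positions. This
gives a binary tree with fewer than $2n$ nodes and depth at most
$\lceil\log n\rceil$. For an inner node $I$ with children $I_0,I_1$, define the
weight
$$\omega_I(y)=\psi_{I_0}(y_{I_0})\,\psi_{I_1}(y_{I_1}).$$
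These weights sum to at most $w^2$, and $\omega_I(y)\ge\max_zP_z(y)$.

Put $B=L+\lceil\log(8n^2w^2)\rceil$. For $\beta\in\mathbb F_{2^B}$ and
$y\in\{0,1\}^I$, let $h(y)=\sum_{i\in I}y_i\beta^i$. For a random $\beta$, two
distinct strings on $I$ collide with probability at most $n2^{-B}$. By Markov's
inequality and a union bound over the nodes, some $\beta\ne0$ satisfies
\begin{equation}\label{e-hash}
\sum_{y\ne x_I:\ h(y)=h(x_I)}\omega_I(y)<2^{-L}
\quad\mbox{for all inner nodes }I.
\end{equation}
We put this $\beta$ in the advice. By (\ref{e-hash}), no wrong candidate has
the hash $h(x_I)$. So from $h(x_I)$ the receiver learns whether $I$ is light,
and if it is, learns $x_I$. For a single position, the hash determines the bit.

The sender transmits the hash of the root directly. For each depth it forms the
vector of the symbols $v_I=h(x_{I_0})$, where $I$ ranges over the inner nodes
of that depth. Note that $h(x_I)=h(x_{I_0})+h(x_{I_1})$. So the preceding
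vectors give the receiver the hashes of all nodes down to the depth of $I$.

\smallskip
\emph{The forecasts.} If $I$ is light, the receiver knows $v_I$, and the
surprise is zero. If $I$ is heavy, the receiver uses the average of the three
forecasts below. Each is designed for one possible number of heavy children.
Averaging adds less than $2$ to the surprise.

\smallskip
\emph{Case 1: two heavy children.} The first forecast is uniform. Its surprise
is $B$.

\smallskip
\emph{Case 2: no heavy child.} List the strings $y$ with $h(y)=h(x_I)$ whose
two halves are candidates. Choose one with probability proportional to
$\omega_I(y)$, and predict $h(y_{I_0})$. (If the list is empty, this forecast
is zero.) When both children are light, $x_I$ is in the list and has weight at
least $2^{-c(I)}$. By (\ref{e-hash}), it is chosen with probability at least
$2^{-c(I)}/(2^{-c(I)}+2^{-L})$. Since $c(I)>L$, the surprise is at most
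$c(I)-L+1$.

\smallskip
\emph{Case 3: one heavy child.} Call a node with exactly one heavy child
\emph{unary}. Let $J$ be the highest ancestor of $I$ such that all nodes from
$J$ down to the parent of $I$ are unary. If there is none, let $J=I$. The
receiver knows $J$ and $x_{J\setminus I}$.

A \emph{scenario} is a node $H\subseteq J$ together with a string $y$ on
$J\setminus H$. This set consists of two possibly empty intervals $H^-$ and
$H^+$. Give the scenario the weight $\psi_{H^-}(y_{H^-})\psi_{H^+}(y_{H^+})$.
The total weight of all scenarios is at most $2nw^2$.

For a node $I'\subseteq J$ and a string $y'$ on $J\setminus I'$, let
$\Phi(I',y')$ be the total weight of the scenarios in which $H\subseteq I'$ and
$y$ extends $y'$. For each $H$ this sum is a product of two sums of marginal
probabilities. So $\Phi$ can be computed by multiplying transition matrices.

The third forecast chooses a child $I'$ of $I$ and a candidate for the other
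child. Together with $x_{J\setminus I}$, this candidate forms a string $y'$ on
$J\setminus I'$. The choice gets the probability
$$\Phi(I',y')\,/\,\Phi(I,x_{J\setminus I}).$$
Different choices count disjoint sets of scenarios, so these probabilities sum
to at most $1$. Since $h(x_I)$ is known, each choice determines a prediction
for $v_I$.

Consider a maximal chain of unary nodes. Let $J$ be its top, and let $H$ be the
heavy child of its last node. The probabilities of the correct choices along
the chain telescope. Their product is at least
$\Phi(H,x_{J\setminus H})/(2nw^2)$. So the total surprise along the chain is at
most
$$c(H^-)+c(H^+)+\log(2nw^2).$$

\emph{The total surprise.} By (\ref{e-super}), the parent of a heavy node is
heavy. Let $N$ be the number of minimal heavy nodes. They are disjoint, so
$N\le r/L$. There are at most $N$ nodes with two heavy children, at most $2N$
maximal chains, and at most $N(\lceil\log n\rceil+1)$ heavy nodes in all. Hence
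the total surprise is at most
$$
NB+\sum_{I\ \mathrm{minimal}}\bigl(c(I)-L+1\bigr)
+\sum_{\mathrm{chains}}\bigl(c(H^-)+c(H^+)\bigr)+O(N\log nw).
$$
The intervals $H^\pm$ of a chain are made of the light children of its nodes.
Therefore all intervals in the two sums are pairwise disjoint, and their costs
sum to at most $r$ by (\ref{e-super}). Since $B-L=O(\log nw)$, the total
surprise is at most
$$r+O(N\log nw)=(1+O(\eps))r.$$

Because of the uniform forecast, no symbol has surprise above $\lambda=B+2$.
It remains to apply Lemma~\ref{l-stages} with $t\le\lceil\log n\rceil$, and to
include a good seed in the advice.
\eproof

\subsection{End of the proof}

Feed $M$ with random program bits. Its configurations form a finite-state
source $\mu_W$ with polynomially many states, which can be built in polynomial
time from the condition. Clearly $\mu_W(a_W)\ge2^{-K_M(a_W|a_{\neg W})}$. So it
is enough to prove the statement under $(**)$.

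Apply Lemma~\ref{l-split}. The moves, the sets $W$ and the lengths of the
prefixes take $O(\log n)$ bits of advice. The single bits are sent directly.
When the turn of a block comes, the receiver knows $a_{\neg W}$ and can build
$\mu_W$. We claim that the conditional distribution of the block is a layered
source of polynomial width, computable in polynomial time.

First add to each state the numbers of bits printed on the tapes. Delete the
transitions that contradict the known prefixes or print more than $n$ bits on a
tape. Let $q(z)$ be the probability of finishing correctly from the state $z$
along the remaining transitions. Delete the states with $q(z)=0$, and multiply
the probability of each transition $z\to z'$ by $q(z')/q(z)$. The new chain
generates exactly the conditional distribution.

Now observe this chain just after it prints the bit preceding the block (at the
start, if there is no such bit), and just after each bit of the block. This is
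a layered source. The numbers $q(z)$ and the new transition tables are found by
solving rational linear systems of polynomial size. The claim follows.

We send each block by Lemma~\ref{l-tree}. There are at most $2k^2$ blocks, and
the surprises of the blocks of $a_j$ sum to at most $r_j$. The lengths of all
parts of the messages are determined by $n$ and the advice, so the parts can
simply be concatenated.
\eproof

\section{Proof of Theorem~\ref{t-oracle}}

By Lemma~\ref{l-split}, it is again enough to send one block $x\in\{0,1\}^m$.
Let $\mu$ be its conditional distribution, and let $r=\log(1/\mu(x))$. We
reveal the bits in a random order, in growing batches. This idea is used for
parallel sampling in \cite{AGR,LZ,CCL}. We need a bound for each individual
$x$, and so we also choose the ends of the batches at random.

Let $\pi$ be a random ordering of the positions. For $0\le s<m$, let $\delta_s$
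be the expectation over $\pi$ of the surprise of $x_{\pi(s+1)}$ given
$x_{\pi(1)},\ldots,x_{\pi(s)}$. By the chain rule, $\sum_s\delta_s=r$.

Put $D=1+1/\eps$. Independently for each $s$, start a new batch at $\pi(s+1)$
with probability $p_s=D/(s+D)$; note that $p_0=1$. Let $b_s$ be the expected
size of a batch that starts there. Then $b_{m-1}=1$ and
$b_s=1+(1-p_{s+1})b_{s+1}$. Backward induction gives $b_s\le(s+D)/(D-1)$.

Forecast each bit by its conditional distribution given the earlier batches. By
symmetry, each bit of a batch that starts at $\pi(s+1)$ has expected surprise
$\delta_s$. So the expected total surprise is
$$\sum_sp_sb_s\delta_s\le\frac D{D-1}\,r=(1+\eps)r .$$
By Markov's inequality, the total is at most $(1+\eps)^2r$ with probability at
least $\eps/2$. The number $t$ of batches has mean and variance at most
$1+D\ln n$. By Chebyshev's inequality, $t=O(\eps^{-1}\log n)$ except with
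probability $\eps/4$.

The receiver approximates these forecasts as follows. Two queries give
estimates $q_0,q_1$ of the probabilities of the conditioning bits together with
each value of the new bit. The forecast for the value $b$ is
$$\Bigl(1-\frac2n\Bigr)\frac{q_b}{q_0+q_1}+\frac1n .$$
This is at least $1/n$, and at least $1-4/n$ times the exact conditional
probability. So each surprise is at most $\log n$, and the total grows by
$O(1)$.

Apply Lemma~\ref{l-stages} to the batches, with $B=1$ and
$\lambda=\lceil\log n\rceil$. A random choice of the order, the batches and the
seed is good with probability at least $\eps/16$. The public random string
contains $O(n/\eps)$ independent choices, each sampled with statistical error
at most $\eps/32$. With probability at least $1-2^{-n}$, there is a good choice
for every block. The advice names these choices in $O(\log n)$ bits. The bounds
on the lengths, the advice and the time now follow from Lemma~\ref{l-stages}.
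\eproof

\section{Proof of Theorem~\ref{t-lower}}

We hide a random partition of the positions into layers, which the decoder has
to uncover in order. Hidden partitions are a familiar tool for lower bounds on
parallel algorithms (see \cite{AGR}), and the last step is a compression
argument in the style of \cite{GT}. The point is that one message cannot serve
two sources that distribute the surprise differently among the layers.

\smallskip
\emph{Parameters.} Let $c\le1/1000$ be a small constant. Put $\theta=1000\eps$,
$Q=2^{n^c}$ and $g=\lceil\log n\rceil+1$. Let $t$ be the largest multiple of
$8$ not exceeding $(\ln n)/(4\theta)$. We will show that $A\ge t/6-2$, which
proves the theorem. Suppose the contrary.

By the greedy argument, there is a set $V\subseteq\{0,1\}^t$ of at least
$2^{t/6}$ vectors of weight $t/2$, with pairwise distances at least $t/4$. For
$v\in V$ put
$$
\kappa_j(v)=\kappa+dv_j,\quad\mbox{where}\quad
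d=\Bigl\lfloor\frac{\theta r}{16t}\Bigr\rfloor,\quad
\kappa=\Bigl\lfloor\frac{r-1}t-\frac d2\Bigr\rfloor .
$$
Then $r-1-t\le\sum_j\kappa_j(v)\le r-1$. For distinct $v,v'\in V$ and large
$n$,
\begin{equation}\label{e-max}
\sum_j\max\{\kappa_j(v),\kappa_j(v')\}\ge r-1-t+dt/8\ge(1+7\eps)r .
\end{equation}
Put $h=\kappa-g$. Then $h\ge r/(2t)$ and $d\le\theta h/4$.

\smallskip
\emph{The sources.} Choose $x\in\{0,1\}^n$ uniformly. Independently, put each
position in one of the layers $D_1,\ldots,D_t$, choosing $D_j$ with probability
proportional to $(1+\theta)^{-j}$. The expected size of $D_t$ is at least
$n^{3/4}/t$. So $|D_t|\ge r$ with probability $1-o(1)$.

For $0\le i\le t$, let $U_i$ be the uniform distribution on the strings that
agree with $x$ on $D_1\cup\cdots\cup D_i$. Define
$$
\mu_v=\frac1Z\sum_{i=0}^tw_iU_i,\qquad
w_i=2^{-\kappa_1(v)-\cdots-\kappa_i(v)},\qquad Z=\sum_iw_i\le2 .
$$
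Since $U_t$ is concentrated on $x$, we have $\mu_v(x)\ge2^{-r}$.

\smallskip
\emph{The oracles.} For a query $(S,y)$, put $T_i=w_iU_i\{z:z_S=y\}$. The
\emph{depth} of the query is the largest $i\ge1$ such that $y$ agrees with $x$
on $S\cap(D_1\cup\cdots\cup D_i)$ and $|S\cap D_i|\ge\kappa_i(v)-g$. If there
is no such $i$, the depth is $0$. To a query of depth $i$ the oracle answers
$(T_0+\cdots+T_i)/Z$.

If $T_l>0$ for some $l\ge1$, then $T_l/T_{l-1}=2^{|S\cap D_l|-\kappa_l(v)}$.
Hence $T_l\le2^{-g}T_{l-1}$ for all $l>i$, and the omitted terms sum to at most
$T_i/n$. So this is a marginal oracle for $\mu_v$.

We let the decoder finish with one more query, which consists of all positions
and its output. If the output is $x$ and $|D_t|\ge r$, this query has depth
$t$.

The \emph{$j$-truncated run} for $(\alpha,v)$ is the run of the decoder on the
message for $x$ and $\alpha$, in which the depth is computed using only the
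indices $i<j$. We stop it after at most $Q+1$ queries. Its answers depend only
on $v$, on $D_1,\ldots,D_{j-1}$, and on the bits of $x$ in these layers. It
asks the same queries as the true run, up to and including the first query of
depth at least $j$.

\smallskip
\emph{A query cannot skip a layer.} We claim that, with probability $1-o(1)$,
all $\alpha$, $v$, $j<i$ and all queries $(S,y)$ of the $j$-truncated run
satisfy
\begin{equation}\label{e-skip}
|S\cap D_i|\ge h\quad\Longrightarrow\quad|S\cap D_j|\ge h+d .
\end{equation}

Fix the public randomness, $x$, $\alpha$, $v$, the layers
$D_1,\ldots,D_{j-1}$, and the number of the query. Then $S$ is fixed. The two
sizes in (\ref{e-skip}) are binomial, and the mean of the second is at least
$1+\theta$ times the mean of the first. So either the first mean is at most
$(1-\theta/4)h$, or the second is at least $(1+\theta/2)h$. Recall that
$d\le\theta h/4$. In either case, the Chernoff bound shows that (\ref{e-skip})
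fails with probability $\exp(-\Omega(\theta^2h))\le\exp(-n^{1/3})$. There are
at most $2^{A+t}t^2(Q+1)=2^{O(n^c\log n)}$ cases, and the claim follows.

Assume now that (\ref{e-skip}) holds, that $|D_t|\ge r$, and that the true run
for $(\alpha,v)$ recovers $x$. For each $j$, consider its first query of depth
at least $j$. This query occurs in the $j$-truncated run, and it agrees with
$x$ on $S\cap D_j$. Moreover, $|S\cap D_j|\ge\kappa_j(v)-g$. If the depth is
$j$, this holds by definition; otherwise it follows from (\ref{e-skip}).

\smallskip
\emph{Compression.} Say that $\alpha$ \emph{serves} $v$ if the message has at
most $(1+\eps)r$ bits and $x$ is recovered with the oracle for $\mu_v$. By
assumption, the expected fraction of served vectors $v\in V$ is at least $1/2$.
So with probability at least $1/3$, at least a quarter of $V$ is served. Since
$2^A<|V|/4$, some $\alpha$ then serves two distinct vectors $v,v'$. The encoder
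has no oracle, so the message is the same for both.

Suppose that this happens, that (\ref{e-skip}) holds, and that $|D_t|\ge r$.
Given the public randomness and the layers, we describe $x$ as follows. First
write down $\alpha$, the message, $v$ and $v'$. Then, for $j=1,\ldots,t$, take
whichever of $v,v'$ has the larger $\kappa_j$. Its $j$-truncated run can be
simulated from the layers of $x$ that are already described. Write down the
number of the query found above. This query supplies
$\max\{\kappa_j(v),\kappa_j(v')\}-g$ bits of $x$ in $D_j$. Write down the other
bits of $x$ in $D_j$.

By (\ref{e-max}), the logarithm of the number of such descriptions is at most
$$
A+(1+\eps)r+1+2t+t\log(Q+1)+tg+n-(1+7\eps)r\ \le\ n-\eps r .
$$
The string $x$ is uniform and independent of the public randomness and the
layers. So it has such a description with probability at most $2^{-\eps r}$.
We have shown that this probability is at least $1/3-o(1)$, a contradiction.
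\eproof

\section{Conclusion}

For one-pass log-space complexity, the sufficient condition of
Theorem~\ref{t-ro} holds with deterministic polynomial-time encoding and
decoding, up to a factor $1+\eps$ in the lengths. Theorem~\ref{t-lower} shows
that, with logarithmic advice, such a factor is unavoidable for fast decoders
that see the source only through approximate marginals. It does not apply to
decoders that are given the transition table. We do not know whether
Theorem~\ref{t-main} holds with the lengths $r_j+O(\log n)$, or whether its
advice can be replaced by randomness.

\end{document}
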